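# Global Extremum Seeking-based Adaptive Tracking for Feedback Linearizable Systems, with Sharp Bounds for Deterministic Cycle-wise Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptive tracking for globally feedback linearizable systems whose matched uncertainty has $p$ unknown parameters. Benosman and Xia combined an input-to-state stable (ISS) feedback with an extremum seeking (ES) estimator, and obtained bounds with a nonzero residual error. We keep their feedback and replace the estimator. The new one reads only a scalar running cost, comparable to the squared tracking error, and is updated once per cycle of fixed length.

For constant parameters, the tracking error belongs to $L^p$ and tends to zero from every initial condition, without persistent excitation. For bounded parameters with a known speed bound $\nu$, its long-run $L^p$ mean is $O(\nu^{1/p})$. No deterministic estimator of this kind improves either exponent. When constant parameters enter linearly through a bounded Lipschitz regressor, a randomized estimator puts the error in $L^q$ for any prescribed $q>0$. Under an identifiability condition, a restarted estimator converges globally and exponentially for constant parameters. The constants grow at least exponentially with $p$.

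## 1 Introduction

Feedback linearization reduces a nonlinear tracking problem to a linear one, provided that the model is accurate. Modular adaptive control [1] handles an inaccurate model in two steps. A feedback makes the tracking error $z$ ISS with respect to the estimation error $e_\Delta$, and a separate estimator supplies the parameters. Classical estimators achieve $z\to0$ without persistent excitation, but they use the model and the state.

Benosman and Xia [2] proposed a model-free estimator, namely an ES algorithm driven by a scalar cost. For constant parameters their main bound is
$$\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma_0\big(\tilde\beta(\|e_\Delta(0)\|,t)+e_{\max}\big),\tag{1.1}$$
where $\beta,\tilde\beta\in\mathcal{KL}$, $\gamma_0\in\mathcal K$, and $e_{\max}>0$ is set by the dither. It requires a small initial estimation error and fast dithers. It also treats the cost as a static analytic function of the estimate. For time-varying parameters they state a practical stability result.

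Related results keep either a residual error or a fixed optimization landscape. The sequel [3] adds a Bayesian search, whose regret after $N$ trials is $\sqrt N$ up to logarithms for a fixed, sufficiently regular cost map. The ES scheme of [4] reaches an $O(1/\omega)$ neighborhood of zero for linear plants, where $\omega$ is the dither frequency. Unbiased ES [5] removes the residual for maps with a unique optimum. Error-driven dense searches [6] reach a prescribed neighborhood under nonlinear parametrization. Consistent model chasing [7] bounds the number of violations of a fixed tolerance, using the model and the full state record. Along a general reference, however, there is no static cost map, and a wrong estimate may produce no error for an arbitrarily long time.

We use the feedback laws of [2] unchanged. We assume a global linearization and a running cost comparable to $\|z\|^2$. Suppose that the $p$ parameters stay within an unknown distance $R$ of the initial guess and have a known speed bound $\nu\ge0$. Our results are as follows.

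1. A deterministic learner guarantees, globally and without excitation,
$$\int_0^t\|z\|^p\,ds\le \mathrm{const}\cdot\big(\|z(0)\|^p+R^p+R^{p-1}\nu t\big).$$
If $\nu=0$, then $z\to0$ (Theorem 3.1).
2. This is optimal, up to constants, among deterministic learners that see only the cost and hold their estimate over cycles of length $T$, when $\nu T\le R$ (Theorem 3.2). In particular, for constant parameters such learners can guarantee a finite total quadratic cost if and only if $p\le2$.
3. Randomization removes this threshold for constant parameters that enter linearly through a bounded Lipschitz regressor (Theorem 4.1).
4. For identifiable constant parameters, a restarted learner gives a global exponential version of (1.1) with no residual (Theorem 5.1).

These are statements about new learners, and we make no new convergence claim for the sinusoidal laws of [2].

Several ingredients are borrowed. Discarding candidates contradicted by the data is the principle of unfalsified control [8]. Excluding a ball around each trial goes back to Piyavskii and Shubert, and was brought to ES in [9]. Ordinary packing, as in [7, 10], bounds the number of errors above $\varepsilon$ by $O(\varepsilon^{-p})$, which gives summability only for exponents above $p$. Here the order of the search yields the endpoint $p$ and the sharp drift term. The lower bound follows the isoperimetric approach to evasion [11]. The randomized learner uses barycentric spanners [12] and volumes of parallel bodies at all scales [13]. Its comparison of local and average losses was suggested by [14].

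Section 2 collects the tools. Section 3 treats general uncertainties, Section 4 linearly parametrized ones, and Section 5 identifiable ones. Section 6 applies the results to a manipulator, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|$ for the largest absolute value of an entry. We set $\mathcal B=[-1,1]^p$ and $s_+=\max\{s,0\}$. Sums of sets are Minkowski sums.

We use two classical inequalities.

* *Brunn–Minkowski.* For nonempty compact $X,X'\subset\mathbb R^p$ and $\tau\in[0,1]$,
$$\operatorname{vol}((1-\tau)X+\tau X')\ge\operatorname{vol}(X)^{1-\tau}\operatorname{vol}(X')^\tau.$$
* *Ville.* A nonnegative supermartingale that starts at $1$ ever reaches $c>0$ with probability at most $1/c$.

**Lemma 2.1.** *Let $x_k\in\mathbb R^p$ have nondecreasing first coordinates, and let $r_k>0$ satisfy $|x_l-x_k|\ge r_k$ for all $k<l$. Then the open boxes*
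$$x_k+(r_k/2,\,r_k)\times(-r_k/3,\,r_k/3)^{p-1}$$
*are pairwise disjoint.*

*Proof.* Suppose that boxes $k<l$ meet. The first coordinates give $0\le x_{l,1}-x_{k,1}<r_k-r_l/2$. In particular $r_l<2r_k$. Every other coordinate of $x_l-x_k$ has absolute value below $(r_k+r_l)/3<r_k$. Hence $|x_l-x_k|<r_k$, a contradiction. ∎

## 3 The case of general state and time-dependent uncertainties

We consider the control-affine plants of [2], in linearizing coordinates.

**Assumption 1.** The output $y\in\mathbb R^m$ has a vector relative degree $r$ whose entries sum to the state dimension $n$. On all of $\mathbb R^n$,
$$y^{(r)}=b(\xi)+A(\xi)u+\Delta b(t,\xi),$$
where $\xi$ collects the outputs and their lower derivatives, and $A(\xi)$ is invertible. The data are continuous in $\xi$, measurable in $t$ and locally bounded. The reference $y_d$ is smooth on $[0,\infty)$.

Let $\xi_d$ be the corresponding reference state and let $z=\xi-\xi_d$. The uncertainty is described by a vector or matrix $\Delta(t)$ with $p$ unknown entries, the others being zero. We identify $\Delta$ and its estimate $\widehat\Delta$ with points of $\mathbb R^p$, and write $e_\Delta=\Delta-\widehat\Delta$.

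**Assumption 2.** $\Delta$ is bounded, and $|\Delta(t)-\Delta(s)|\le\nu|t-s|$ for a known $\nu\ge0$. No bound on $|\Delta|$ is known.

### 3.1 Control objectives

Time is divided into cycles $I_k=[kT,(k+1)T]$, $k\ge0$, and the plant is never reset. A *cycle-wise learner* applies a constant estimate $\widehat\Delta=\theta_k$ on $[kT,(k+1)T)$. It computes $\theta_k$ from the past values of a scalar cost $J(t)=F(z(t),t)$. It sees neither the state, the regressor nor the reference. The objective is to make the accumulated tracking error small for every reference and every initial condition.

### 3.2 Nominal and robust controllers

Let $u_n$ be the usual linearizing tracking controller with stable error poles, and put $u=u_n+A^{-1}(\xi)v$. Then
$$\dot z=\tilde Az+\tilde B(v+\Delta b),$$
where $\tilde A$ is Hurwitz and the columns of $\tilde B$ are distinct coordinate vectors. Let $P>0$ solve $\tilde A^TP+P\tilde A=-I$. Put $\|z\|_P=(z^TPz)^{1/2}$ and $w=\tilde B^TPz$. The three classes of uncertainties in [2], with known continuous functions $L$ and $Q$, have the following robust terms.

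* **Case 1.** $\Delta b=\Delta(t)$, and $v=-w-\widehat\Delta$.
* **Case 2.** $\|\Delta b\|\le\|\Delta(t)\|\|L(\xi)\|$, and $v=-\|L\|^2w-\|\widehat\Delta\|\|L\|\operatorname{sign}w$.
* **Case 3.** $\Delta b=\Delta(t)(Q(\xi)+\eta(t))$ with $\|\eta\|\le C_1$, and
$$v=-(\|Q\|^2+C_1^2)w-\widehat\Delta Q-C_1\|\widehat\Delta\|\operatorname{sign}w.$$

Solutions are understood in the sense of Filippov. The upper bounds below hold for every solution, and they exclude finite escape.

**Assumption 3.** $F$ is continuous, and $c_1\|z\|_P\le\sqrt{F(z,t)}\le c_2\|z\|_P$ for known $c_1,c_2>0$.

Every positive definite quadratic cost qualifies. Define
$$Y=\sqrt J,\qquad M=\frac{c_2}{c_1},\qquad\lambda=\frac1{4\lambda_{\max}(P)},\qquad\gamma=c_2\sqrt{p\,\lambda_{\max}(P)}.$$
The next lemma is the ISS property of [2], with explicit constants.

**Lemma 3.1.** *Under Assumptions 1–3, in each of the three cases and for $t>s$,*
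$$Y(t)\le Me^{-\lambda(t-s)}Y(s)+\gamma\sup_{[s,t)}|e_\Delta|.\tag{3.1}$$

*Proof.* Every Filippov value of the sign satisfies $w^T\operatorname{sign}w\ge\|w\|$. Also $\|\Delta\|-\|\widehat\Delta\|\le\|e_\Delta\|$. Hence $2w^T(v+\Delta b)$ is at most a sum of one or two terms of the form
$$-2x^2+2x\|e_\Delta\|\le\tfrac12\|e_\Delta\|^2.$$
Here $x=\|w\|$ in Case 1 and $x=\|w\|\|L\|$ in Case 2. Case 3 has the two terms $x=\|w\|\|Q\|$ and $x=C_1\|w\|$. Thus $V=\|z\|_P^2$ satisfies
$$\dot V\le-\|z\|^2+\|e_\Delta\|^2\le-4\lambda V+p|e_\Delta|^2$$
almost everywhere. Integrating and taking square roots gives (3.1), even with the rate $2\lambda$. ∎

### 3.3 ES-based estimation of the uncertainties

Fix $T$ such that $a:=Me^{-\lambda T}<1$. If $F=z^TPz$, any $T>0$ will do. Put $\mu=\nu T$. From the cost, the learner computes
$$Y_k=Y(kT),\qquad Z_k=\max_{I_k}Y,\qquad
\rho_k=\frac1\gamma\max_{t\in I_k}\big(Y(t)-Me^{-\lambda(t-kT)}Y_k\big)_+ .$$
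Thus $\rho_k$ measures the cost that the state at the start of the cycle cannot explain. By (3.1),
$$\rho_k\le\max_{t\in I_k}|\Delta(t)-\theta_k|.\tag{3.2}$$
By the definition of $\rho_k$,
$$Y_{k+1}\le aY_k+\gamma\rho_k,\qquad Z_k\le MY_k+\gamma\rho_k.\tag{3.3}$$

Given any initial guess $\theta_0$, start from $S_0=\mathbb R^p$ and set
$$\begin{aligned}
&\theta_k\in\operatorname*{argmin}_{\theta\in S_k}|\theta-\theta_0|,\qquad d_k=(\rho_k-\mu)_+,\\
&S_{k+1}=\{\theta\in S_k:|\theta-\theta_k|\ge d_k\}+\mu\mathcal B.
\end{aligned}\tag{3.4}$$
Each $S_k$ is a finite union of closed, possibly unbounded boxes, so each step is a finite computation.

**Theorem 3.1.** *Consider any of Cases 1–3 under Assumptions 1–3, with the learner (3.4). Let $R=\sup_t|\Delta(t)-\theta_0|$. There is $C\ge1$, depending only on $p,M,\gamma,a$, such that for every reference and every initial state:*

*(i) $|\theta_k-\theta_0|\le R$ for all $k$, and $Y(t)\le Me^{-\lambda t}Y_0+2\gamma R$.*

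*(ii) For all $i\ge0$ and $N\ge1$,*
$$\sum_{k=i}^{i+N-1}Z_k^p\le C\big(Y_i^p+R^p+R^{p-1}\mu N\big).\tag{3.5}$$

*(iii) If $\nu=0$, then $z\in L^p$ and $z(t)\to0$.*

*For bounds up to a given time, the supremum defining $R$ may be taken up to that time.*

*Proof.* Translate the parameter coordinates so that $\theta_0=0$.

By (3.2), $d_k\le|\Delta(kT)-\theta_k|$. Since $\Delta$ moves by at most $\mu$ per cycle, induction gives $\Delta(kT)\in S_k$. Hence $\theta_k$ exists and $|\theta_k|\le R$. It follows that $|e_\Delta|\le2R$ and $\rho_k\le2R$. With (3.1), this proves (i).

Let $k<l$ and $D=\mu(l-k)$. By (3.4), $\theta_l$ lies within $D$ of a point $\theta'\in S_k$ with $|\theta'-\theta_k|\ge d_k$. Minimality of $\theta_k$ gives $|\theta'|\ge|\theta_k|$. Therefore
$$|\theta_l|\ge|\theta_k|-D,\qquad|\theta_l-\theta_k|\ge d_k-D.\tag{3.6}$$

To each $k\in\{i,\dots,i+N-1\}$ with $d_k>0$, assign a signed coordinate vector $\mathbf u$ such that $\mathbf u^T\theta_k=|\theta_k|$. This gives at most $2p$ classes. Consider one class. By symmetry, take $\mathbf u$ to be the first coordinate vector, and put
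$$x_k=\theta_k+2\mu(k-i)\mathbf u.$$
For $k<l$ in this class, (3.6) gives
$$\mathbf u^T(x_l-x_k)\ge D\ge0,\qquad|x_l-x_k|\ge\max\{D,\,d_k-3D\}\ge d_k/4.$$
Lemma 2.1 applies with $r_k=d_k/4\le R/2$. Its boxes have volume $\frac12(\frac23)^{p-1}r_k^p$ and lie in $[0,2R+2\mu N]\times[-2R,2R]^{p-1}$. Comparing volumes and summing over the classes, we get
$$\sum_{k=i}^{i+N-1}d_k^p\le32p\,24^{p-1}R^{p-1}(R+\mu N).$$
Now $\rho_k\le d_k+\min\{\mu,2R\}$ and $\min\{\mu,2R\}^p\le\mu(2R)^{p-1}$. So $\sum\rho_k^p$ obeys the same bound with a larger constant.

Finally, apply Minkowski's inequality to (3.3) on this window. It gives
$$\|(Y_k)\|_{\ell^p}\le\frac{Y_i+\gamma\|(\rho_k)\|_{\ell^p}}{1-a},\qquad
\|(Z_k)\|_{\ell^p}\le M\|(Y_k)\|_{\ell^p}+\gamma\|(\rho_k)\|_{\ell^p}.$$
This proves (ii). If $\nu=0$, then $\sum_kZ_k^p<\infty$, which gives (iii). No step used values of $\Delta$ beyond the time considered. ∎

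**Remark 1.** The proof uses only (3.1) and Assumption 2. It therefore also covers nonlinear parametrizations $\Delta b=\varphi(t,\xi,\Delta)$ that have Lipschitz constant $\|L(\xi)\|$ in $\Delta$, with $v=-\varphi(t,\xi,\widehat\Delta)-\|L\|^2w$. In Case 2 one may estimate only the scalar $\|\Delta\|$, and so take $p=1$.

**Remark 2.** Suppose that disturbances add a known constant $\gamma d$ to the right side of (3.1). Use $(\rho_k-d)_+$ in place of $\rho_k$ in (3.4). The same proof gives (3.5) with an additional term of order $d^pN$.

### 3.4 Optimality of the tracking bound

Consider the plant
$$\dot x=u+\Delta(t)Q(x),\qquad y=x\in\mathbb R^m,$$
with any set of $p$ unknown entries. Here $Q$ is a fixed smooth, bounded, Lipschitz function with $Q(x)=x$ for $\|x\|\le1$. Take $\tilde A=-I$, $F=\|z\|^2$, and the feedback of Case 3 with $C_1=0$. The closed loop is
$$\dot z=-z-\tfrac12\|Q(x)\|^2z+e_\Delta Q(x),\qquad x=z+y_d.\tag{3.7}$$
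Fix a smooth nonzero pulse $\pi$, supported in $(T/2,T)$, with $0\le\pi\le\frac12$ and $|\dot\pi+\pi|\le\frac12$.

**Theorem 3.2.** *Let $R>0$ and $0\le\mu=\nu T\le R$. Let the numbers $\varepsilon_k\ge0$ satisfy*
$$\sum_{k=i}^j\varepsilon_k^p\le\tfrac14R^p+\tfrac1{64}R^{p-1}\mu(j-i)\qquad(0\le i\le j).\tag{3.8}$$
*For every deterministic cycle-wise learner, there are a smooth $\Delta$ with $|\Delta-\theta_0|\le R$ and $|\dot\Delta|\le\nu$, and a smooth reference with each derivative bounded, such that the solution of (3.7) from $z(0)=0$ satisfies*
$$\|z(t)\|=\varepsilon_k\pi(t-kT)\qquad(t\in I_k,\ k\ge0).\tag{3.9}$$

*Proof.* Feed the learner the cost prescribed by (3.9), and let $\theta_k$ be its outputs. We first find a parameter path that avoids these estimates. We then find a reference that produces this cost.

Let $\mathcal C=\theta_0+R\mathcal B$ and $\tau=\mu/(8R)$. Define compact sets by $\mathcal E_{-1}=\mathcal C$ and
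$$\mathcal E_k=\{\theta\in(1-\tau)\mathcal E_{k-1}+\tau\mathcal C:\ |\theta-\theta_k|\ge\varepsilon_k\}\subset\mathcal C.$$
Put $g_k=\operatorname{vol}\mathcal E_k/\operatorname{vol}\mathcal C$. By Brunn–Minkowski,
$$g_k\ge g_{k-1}^{1-\tau}-(\varepsilon_k/R)^p.$$
For $g\in[\frac14,\frac12]$ we have $g^{1-\tau}\ge2^\tau g\ge g+\tau/8$. For $g\in[\frac12,1]$ we have $g^{1-\tau}\ge\frac12$. Induction and (3.8) therefore give
$$g_j\ge\min_{0\le i\le j}\Big[\frac12+\frac{(j-i)\tau}8-\sum_{k=i}^j\Big(\frac{\varepsilon_k}R\Big)^p\Big]\ge\frac14 .$$
So no $\mathcal E_j$ is empty. Each point of $\mathcal E_j$ lies within $2R\tau=\mu/4$ of $\mathcal E_{j-1}$. Tracing back gives finite paths of every length. By compactness there is an infinite sequence $\Delta_k\in\mathcal C$ with
$$|\Delta_k-\theta_k|\ge\varepsilon_k,\qquad|\Delta_{k+1}-\Delta_k|\le\mu/4 .$$
Set $\Delta=\Delta_0$ on $I_0$, and $\Delta=\Delta_k$ on the second half of $I_k$. On the first halves, interpolate smoothly along segments with speed at most $\nu$.

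If $\varepsilon_k=0$, put $x=z=y_d=0$ on $I_k$. Otherwise the matrix $\Delta_k-\theta_k$ has a column of norm $\sigma\ge\varepsilon_k$. Thus $(\Delta_k-\theta_k)\mathbf v=\sigma\mathbf u$ for some unit vectors $\mathbf u,\mathbf v$. On $I_k$, define
$$\zeta=\varepsilon_k\pi(t-kT),\qquad s=\frac{2(\dot\zeta+\zeta)}{\sigma+\sqrt{\sigma^2-2\zeta(\dot\zeta+\zeta)}} .$$
The radicand is at least $\sigma^2/2$, we have $|s|\le1$, and
$$\dot\zeta+\zeta+\tfrac12s^2\zeta=\sigma s.$$
Hence $z=\zeta\mathbf u$, $x=s\mathbf v$ and $y_d=x-z$ satisfy (3.7) on $I_k$.

These functions vanish near the ends of each cycle. Moreover $\varepsilon_k\le R$, and $s$ is a fixed smooth function of $(t-kT,\varepsilon_k/\sigma)\in[0,T]\times[0,1]$. So $y_d$ is smooth, and each of its derivatives is bounded. Solutions of (3.7) are unique. By induction on $k$, the actual loop produces the estimates $\theta_k$ and the error (3.9). ∎

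**Remark 3.** For errors of the form (3.9), the bounds (3.5) and (3.8) agree up to a constant on every time window. Three choices of $\varepsilon_k$ illustrate this.

* Take $\nu=0$ and $\varepsilon_k^p=cR^p/((k+2)\ln^2(k+2))$ with $c$ small. Then $z\notin L^q$ for every $q<p$.
* Take $\varepsilon_k^p=R^{p-1}\mu/64$. Then an error of order $(R^{p-1}\nu)^{1/p}$ recurs in every cycle.
* Take $\varepsilon_k=R/2$ for the first $\lfloor2^p/4\rfloor$ cycles and zero afterwards. Then the transient is exponentially long in $p$.

## 4 The case of linearly parametrized uncertainties

The reference in Theorem 3.2 is tailored to the learner's estimates. We now show that random estimates overcome this obstruction in a class that contains (3.7) with constant parameters.

**Assumption 4.** $\Delta$ is constant. Either Case 1 holds, or Case 3 holds with $C_1=0$ and with $Q$ bounded and globally Lipschitz.

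In Case 1 we set $Q\equiv1$.

### 4.1 Dependence of the cost on the estimation error

Define seminorms on $\mathbb R^p$ by
$$\phi_k(e)=\max_{t\in I_k}\Big\|\int_{kT}^t\tilde B\,e\,Q(\xi_d(s))\,ds\Big\|.$$
The learner does not know them, and they do not depend on its choices.

**Lemma 4.1.** *Under Assumptions 1, 3 and 4, there is $\Lambda\ge1$, independent of $k$, of the state and of the reference, such that $\phi_k(\cdot)\le\Lambda|\cdot|$ and, for $e=\Delta-\theta_k$,*
$$\phi_k(e)\le\Lambda(1+|e|)Z_k,\tag{4.1}$$
$$\rho_k\le\Lambda\phi_k(e)\quad\text{if }|e|\le1/\Lambda.\tag{4.2}$$

*Proof.* The bound $\phi_k\le\Lambda|\cdot|$ holds because $Q$ is bounded. Let $\chi(t)$ be the integral in the definition of $\phi_k(e)$. On $I_k$,
$$\dot z=A_c(t)z+\dot\chi+f,\qquad A_c=\tilde A-\|Q(\xi)\|^2\tilde B\tilde B^TP,$$
where $f=\tilde Be(Q(\xi)-Q(\xi_d))$. The matrix $A_c$ is bounded, $A_c^TP+PA_c\le-I$, and $\|f\|\le c|e|\|z\|$. Solving for $\dot\chi$ and integrating proves (4.1).

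Next, $\psi=z-\chi$ satisfies $\dot\psi=A_c\psi+A_c\chi+f$. Hence, almost everywhere,
$$\tfrac d{dt}\|\psi\|_P\le(-2\lambda+c'|e|)\|\psi\|_P+c'(1+|e|)\phi_k(e).$$
If $|e|\le\min\{1,\lambda/c'\}$, it follows that
$$\|z(t)\|_P\le e^{-\lambda(t-kT)}\|z(kT)\|_P+c''\phi_k(e).$$
Assumption 3 now gives (4.2). ∎

### 4.2 Randomized ES-based adaptation

Fix $q>0$, and put
$$\alpha=\min\{1,q/2\},\qquad H=\gamma^\alpha\Big(1+\frac{M^\alpha}{1-a^\alpha}\Big).$$
The learner works in stages $\ell=1,2,\dots$. Stage $\ell$ starts with the candidate set $S=\ell\mathcal B$ and ends if this set becomes empty.

Each stage runs its own tests $j=0,1,\dots$. Test $j$ is switched on after the first $j$ cycles of the stage. It uses the numbers
$$h=2^{-j},\qquad\mathcal N_j=(3\ell^2)^p\big(1+4^pp\ln(3\ell2^j)\big),\qquad\Gamma_j=6\ell\ln(2^{j+2}\mathcal N_j).$$
In cycle $k$, with compact candidate set $S_k$, the learner does the following.

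1. Each running test forms $K_k=\operatorname{conv}(S_k-S_k)+h\mathcal B$. If the test is new, or its stored body $K$ is not contained in $2K_k$, it stores $K=K_k$ and retires its old cells. In that event it covers $S_k$ by at most $(3\ell^2)^p$ translates of $\ell^{-2}\operatorname{int}K$. These are its new *cells*, and each has a counter set to zero.
2. The learner takes a simplex of maximal volume in the affine hull of $S_k$, with vertices in $S_k$. It lists the vertices as $x^0,\dots,x^p$, with repetitions if needed. Each test assigns each index $i$ to one of its cells that contains $x^i$.
3. The learner draws $i_k$ uniformly from $\{0,\dots,p\}$, independently of the past, and applies $\theta_k=x^{i_k}$.
4. Each test computes
$$U_k=(\rho_k^\alpha-h^\alpha)_+,\qquad W_k=(Z_k^\alpha/H-h^\alpha)_+ .$$
For each $i$, it adds $\mathbf 1\{i=i_k\}U_k-W_k/(2p+2)$ to the counter of the cell assigned to $i$. Every cell whose counter then exceeds $\Gamma_j$ is removed from the candidate set.

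The cover in step 1 exists. Take a maximal $\ell^{-2}$-separated subset of $S_k$, in the norm with unit ball $K$. Since $S_k$ lies in a translate of $K$, comparison of volumes shows that this subset has at most $(1+2\ell^2)^p$ points.

**Theorem 4.1.** *Under Assumptions 1, 3 and 4, for every $\Delta$, every initial state and every reference fixed in advance, this learner satisfies*
$$\mathbb E\sum_{k\ge0}Z_k^q<\infty,$$
*with a bound independent of the reference. In particular $\mathbb E\int_0^\infty\|z\|^q\,dt<\infty$. Almost surely, the estimates are bounded and $z(t)\to0$.*

*Proof.* Let $R=|\Delta|$. Up to the end of stage $\ell$, (3.1) and (3.2) give
$$\rho_k\le\ell+R,\qquad Y\le MY_0+\gamma(\ell+R).\tag{4.3}$$

*Step 1: test $j$ creates at most $\mathcal N_j$ cells in a stage.* Suppose that $K$ is replaced by $K'$. Then $K'\subset K$ and $K/2\not\subset K'$. By separation, there are a linear functional $f$ and a point $x\in K$ with
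$$f(x)=\max_Kf=1,\qquad\max_{K'}f<\tfrac12.$$
Since $K$ is convex and symmetric, $\frac34x+\frac14K\subset K\setminus K'$. Thus $\operatorname{vol}K'\le(1-4^{-p})\operatorname{vol}K$. All stored bodies lie between $h\mathcal B$ and $3\ell\mathcal B$. So there are at most $1+4^pp\ln(3\ell/h)$ of them, which proves the claim.

*Step 2: every stage has a bounded cost, whatever the draws.* Fix a test. Put
$$\tilde Y_k=\Big(Y_k^\alpha-\frac{\gamma^\alpha h^\alpha}{1-a^\alpha}\Big)_+.$$
By (3.3) and the subadditivity of $s\mapsto s^\alpha$,
$$\tilde Y_{k+1}\le a^\alpha\tilde Y_k+\gamma^\alpha U_k,\qquad HW_k\le M^\alpha\tilde Y_k+\gamma^\alpha U_k.$$
Sum from the cycle $k_0$ at which the test starts, up to any later cycle of the stage. This gives
$$\sum W_k\le\sum U_k+(Y_{k_0}/\gamma)^\alpha.\tag{4.4}$$

The counters of this test, including the retired ones, add up to $\sum(U_k-W_k/2)$. A removed cell contains no later vertex, so its counter never changes again. Hence each counter is at most $\Gamma_j+\ell+R$. By Step 1 and (4.4),
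$$\sum U_k\le2\mathcal N_j(\Gamma_j+\ell+R)+(Y_{k_0}/\gamma)^\alpha.$$
The first $j$ cycles of the stage contribute at most $j(\ell+R)$ more. With (4.3), we obtain for every $j\ge0$
$$\sum_{k\in\text{stage }\ell}(\rho_k^\alpha-2^{-j\alpha})_+\le\Pi(\ell)(j+1)^2,$$
where the polynomial $\Pi$ is independent of $j$, of the draws and of the reference.

Consequently, at most $\Pi(\ell)(j+1)^22^{j\alpha}/(2^\alpha-1)$ cycles of the stage have $\rho_k>2^{1-j}$. Sum over dyadic ranges, using $q>\alpha$ and $\rho_k\le\ell+R$. For another such polynomial $\Pi'$, this gives
$$\sum_{k\in\text{stage }\ell}\rho_k^q\le\Pi'(\ell).\tag{4.5}$$

*Step 3: for large $\ell$, a cell containing $\Delta$ has a counter with nonpositive drift.* Let $\epsilon=1/(4p+4)$. Choose an integer $\ell_0$ such that every $\ell\ge\ell_0$ satisfies
$$\ell\ge\max\{R,\,12\Lambda,\,MY_0/\gamma\},\qquad
\Big(\frac{24(p+1)\Lambda^2}\ell\Big)^\alpha\le\frac\epsilon H,\qquad
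\Big(\frac{4\Lambda^2}{\ell^2}\Big)^\alpha\le\frac12 .$$
Let $\ell\ge\ell_0$, and let $O$ be a current cell of test $j$ that contains $\Delta$. Condition on everything before the draw of $i_k$, and put
$$\Phi=\max_i\phi_k(x^i-\Delta),\qquad G=\Big(\frac1H\Big(\frac\Phi{3\Lambda\ell}\Big)^\alpha-h^\alpha\Big)_+ .$$
If an index attaining $\Phi$ is drawn, then (4.1) gives $Z_k\ge\Phi/(3\Lambda\ell)$. Hence $\mathbb EW_k\ge G/(p+1)$.

By Cramer's rule and maximality of the simplex, every point of $S_k$ is an affine combination of the $x^i$ with coefficients in $[-1,1]$. Thus $\phi_k(x-\Delta)\le(p+1)\Phi$ for $x\in S_k$, and therefore
$$\phi_k\le2(p+1)\Phi+\Lambda h\quad\text{on }K_k.$$
If $x^i\in O$, then $x^i-\Delta\in2\ell^{-2}K\subset4\ell^{-2}K_k$. In particular $|x^i-\Delta|\le12/\ell\le1/\Lambda$. When such an index is drawn, (4.2) gives
$$\rho_k\le4\Lambda\ell^{-2}\big(2(p+1)\Phi+\Lambda h\big).$$
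By subadditivity and the choice of $\ell_0$, this implies $U_k\le\epsilon G$.

Suppose that $n_O$ indices are assigned to $O$. Its counter changes by $X^+-X^-$, where
$$X^+=\mathbf 1\{i_k\text{ is assigned to }O\}\,U_k,\qquad X^-=\frac{n_OW_k}{2p+2}.$$
The two estimates above give
$$\mathbb EX^+\le\frac{n_OG}{4(p+1)^2}\le\tfrac12\mathbb EX^- .\tag{4.6}$$

*Step 4: there are finitely many stages.* By (4.3) and $H\ge\gamma^\alpha$, we have $0\le X^\pm\le2\ell$. Hence $(X^+-X^-)^2\le2\ell(X^++X^-)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and then (4.6), we get
$$\mathbb E\exp\frac{X^+-X^-}{6\ell}\le1+\frac1{6\ell}\Big(\frac43\mathbb EX^+-\frac23\mathbb EX^-\Big)\le1 .$$
So, from the creation of $O$, the process $\exp(\text{counter}/(6\ell))$ is a supermartingale that starts at $1$. By Ville's inequality, the conditional probability that $O$ is ever removed is at most $2^{-j-2}/\mathcal N_j$.

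Sum over the at most $\mathcal N_j$ cells of test $j$, and then over $j\ge0$. Given its start, stage $\ell$ removes $\Delta$ with probability at most $\frac12$. A stage that does not remove $\Delta$ never ends. Hence stage $\ell\ge\ell_0$ is reached with probability at most $2^{\ell_0-\ell}$, and the estimates are almost surely bounded.

By (4.5),
$$\mathbb E\sum_k\rho_k^q\le\sum_{\ell\ge1}\Pi'(\ell)\min\{1,2^{\ell_0-\ell}\}<\infty.$$
Finally, (3.3) gives $\sum Z_k^q\le\mathrm{const}\cdot(Y_0^q+\sum\rho_k^q)$, by Minkowski's inequality if $q\ge1$ and by subadditivity if $q<1$. In particular $Z_k\to0$ almost surely. ∎

**Remark 4.** The ISS inequality alone would not suffice for this theorem. The scalar loop
$$\dot z=-z+(\dot\pi+\pi)(t-kT)\min\{\varepsilon_k,|e_\Delta|\}\quad(t\in I_k),\qquad J=z^2,\quad z(0)=0,$$
satisfies (3.1) with $M=\lambda=\gamma=1$. Let $\sum\varepsilon_k^p\le R^p/4$, and draw $\Delta$ uniformly from $R\mathcal B$. Fix the learner's random seed and feed it (3.9). With probability at least $\frac34$, we have $|\Delta-\theta_k|\ge\varepsilon_k$ for all $k$, and then (3.9) actually occurs. Averaging over the seed gives a fixed $\Delta$ for which (3.9) occurs with probability at least $\frac34$. Thus, under (3.1) alone, the exponent $p$ is optimal even for randomized cycle-wise learners.

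## 5 The case of identifiable uncertainties

The preceding results do not assert that $\widehat\Delta\to\Delta$. For that, a wrong estimate must show in the cost.

**Assumption 5.** There are $\kappa\ge1$ and $\bar e\in(0,\infty]$ such that, for every cycle, every starting state and every held estimate,
$$\min\Big\{\bar e,\ \max_{t\in I_k}|\Delta(t)-\theta_k|\Big\}\le\kappa(Z_k+\mu).$$

**Remark 5.** In Case 1 this always holds with $\bar e=\infty$, and $\kappa$ can be computed from the controller, $T$ and $c_1$. Indeed, integrating $\dot z=(\tilde A-\tilde B\tilde B^TP)z+\tilde Be_\Delta$ bounds the mean of $e_\Delta$ over the cycle by a multiple of $Z_k$, and $e_\Delta$ differs from its mean by at most $\mu$. Under Assumption 4, the excitation condition $\phi_k(e)\ge c|e|$, for some $c>0$ and all $k,e$, gives Assumption 5 with $\bar e=1$, by (4.1).

Fix an integer $N\ge1$. Apply $\theta_0$ during cycle $0$, and define the levels
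$$\zeta_j=\max\{2^{-j}Z_0,\,N\mu\}.$$
Then run phases $j=0,1,\dots$. Phase $j$ restarts (3.4) from $S=\mathbb R^p$, with the last applied estimate as its initial guess. It ends after its first cycle with $Z_k\le\zeta_{j+1}$. If $\nu=0$, this learner uses none of $N,\kappa,\bar e$.

**Theorem 5.1.** *Let Assumptions 1–3 and 5 hold, with $\bar e=\infty$ or $\nu=0$. Let $N\ge3C(6\kappa)^p$, with $C$ from Theorem 3.1. Then, for every initial condition and with $\sigma=Y_0+|e_\Delta(0)|$,*
$$Y(t)+|e_\Delta(t)|\le C'\big(2^{-t/(NT)}\sigma+NT\nu\big).$$
*If $\bar e=\infty$, then $C'$ is independent of $\sigma$. Otherwise $C'$ is bounded on bounded sets of $\sigma$.*

*Proof.* At the start of phase $j$ we have $Y\le\zeta_j$. Call the phase *regular* if $2\kappa\zeta_j<\bar e$. In a regular phase, Assumption 5, applied to the preceding cycle, bounds the error of the initial guess by $2\kappa\zeta_j$. Over the next $N$ cycles, Theorem 3.1 therefore applies with
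$$R\le2\kappa\zeta_j+N\mu\le3\kappa\zeta_j.$$
If the phase lasts that long, these cycles satisfy
$$\sum Z_k^p\le3C(3\kappa)^p\zeta_j^p\le N(\zeta_j/2)^p.$$
So a regular phase ends within $N$ cycles. During it, $|e_\Delta|\le6\kappa\zeta_j$ and $Y\le(M+6\gamma\kappa)\zeta_j$.

In cycle $0$ we have $|e_\Delta|\le|e_\Delta(0)|+\mu$ and $Z_0\le MY_0+\gamma(|e_\Delta(0)|+\mu)$. This proves the claim when all phases are regular, and in particular when $\bar e=\infty$.

Otherwise $\nu=0$, and the irregular phases come first. They have $2^{-j}Z_0\ge\bar e/(2\kappa)$, so their number is bounded in terms of $\sigma$. By Theorem 3.1(i), the estimation error at most doubles in each. All but the last cycle of such a phase have $Z_k>\bar e/(4\kappa)$, so (3.5) bounds its length in terms of $\sigma$. Irregular phases occur only if $\sigma$ exceeds a fixed positive number. Their duration and their errors can therefore be absorbed into $C'$. ∎

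## 6 Mechatronic example

The two-link manipulator of [2] is globally feedback linearizable, and the integrand of its performance index satisfies Assumption 3. We apply the theorems to the two uncertainties simulated there.

### 6.1 State-dependent uncertainties

Here $\Delta b$ is $\operatorname{diag}\{\Delta_1,\Delta_2\}$ times the gravity vector, so $p=2$ and $\nu=0$. With the Case 2 feedback used in [2], Theorem 3.1 gives
$$\int_0^\infty J\,dt\le CT\big(J(0)+|e_\Delta(0)|^2\big),\qquad z(t)\to0,$$
for every smooth reference and every initial guess.

If all four entries of $\Delta$ are unknown, one can use the continuous feedback of Case 3 with $C_1=0$. The gravity vector is bounded and Lipschitz, so Theorem 4.1 with $q=2$ gives a finite expected total cost.

### 6.2 Time-dependent uncertainties

Here $\Delta b=(1-0.14\sin0.01t,\ 1-0.12\cos0.01t)^T$. This is Case 1 with $\nu=0.0014$. By Remark 5 and Theorem 5.1, the tracking and estimation errors converge globally and exponentially to a ball of radius proportional to $\nu$. The proportionality constant given by the proof is conservative.

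## 7 Conclusion

For globally linearizable plants and costs comparable to $\|z\|^2$, the ISS feedback of [2] permits global asymptotic tracking with constant unknown parameters from the scalar cost alone. No excitation, static cost map or fast dither is needed. For deterministic cycle-wise learners, the number of parameters fixes both the best integrability exponent, $p$, and the best drift exponent, $1/p$. Randomization removes the first limit for constant parameters with a bounded Lipschitz linear regressor.

The learners store sets of growing complexity and are suited to a small number of parameters. We leave open whether a randomized learner can have constants polynomial in $p$, and what its optimal drift exponent is.
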